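# On the cost of specifying a discrete random set for both erosion and dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of a random subset of an $n$-point lattice can be tabulated as a mass function, as a generating functional (suited to dilation), or as a covering functional (suited to erosion). Reading one value of one of these from the table of another takes up to $2^n$ look-ups. We determine how much can be saved by a different table of the same size $2^n$, allowing any smooth regular parametrization and counting the entries on which a value depends. The optimal worst-case number of look-ups is $(1+o(1))(\sqrt5-1)^n$ when the generating and covering functionals are both required, and $\Theta(2^{n/3})$ when the mass function is required as well. For cascades of erosions and dilations, not necessarily translation-invariant, the exponential saving disappears: given $\eta\in(0,1)$ and large $n$, every such table needs $(2-\eta)^n$ look-ups for some cascade whose length is bounded in terms of $\eta$. The lower bound for three functionals rests on an uncertainty principle for Moebius inversion which contains the Harris–Kleitman inequality.

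*Keywords:* Random sets; Mathematical morphology; Moebius inversion; Uncertainty principle; Lower bounds

## 1. Introduction

A discrete random set $X$ on a set $L$ of $n$ points is a random element of the power set $\Sigma(L)$. Its law is determined by the *mass function* $p(A)=\Pr(X=A)$, and equally by the *generating functional* or the *covering functional*,

$$Q_p(A)=\sum_{S\cap A=\emptyset}p(S),\qquad R_p(A)=\sum_{S\supseteq A}p(S).$$

Each is a table of $N=2^n$ numbers.

Sidiropoulos [1, Section 3] showed that the generating functional of a dilation of $X$ is read directly from $Q_p$, and the covering functional of an erosion directly from $R_p$. Morphological processing calls for both, and likelihood computations call for $p$. Passing from one to another by Moebius inversion costs up to $2^n$ operations for a single value, or $O(n2^n)$ for a whole table by Thoma's algorithm [2]. He concluded that this cost is a serious obstacle. Those estimates concern three particular tables, however, and some other table might serve all purposes at once. We determine how good such a table can be.

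Let $V$ be the space of all real functions $p$ on $\Sigma(L)$, with $Q_p$ and $R_p$ defined as above. A *specification of redundancy $r$* is a differentiable map $\theta=(\theta_1,\dots,\theta_{N+r})$, defined on an open subset of $V$, whose differential is injective at some point. Examples with $r=0$, on the set of positive $p$, are the three functionals, their logarithms, and the Gibbs potentials. A linear form $f$ on $V$ is *read with $t$ look-ups* if it is a differentiable function of at most $t$ of the $\theta_i$, the choice of which depends only on $f$. We let the total mass vary. A parametrization of probability laws is brought into this form by appending the total mass, at the price of one more look-up.

Let $t_p$, $t_Q$, $t_R$ be the numbers of look-ups needed for $p(A)$, $Q_p(A)$, $R_p(A)$, in the worst case over $A$. The table $Q_p$ has $t_Q=1$ and $t_p=t_R=2^n$. For even $n$, recording "miss" events on one half of $L$ and "cover" events on the other gives $t_Q=t_R=2^{n/2}$. For specifications with $r=0$, we prove the following.

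(i) The least possible value of $\max(t_Q,t_R)$ is $(1+o(1))(\sqrt5-1)^n$, where $\sqrt5-1=1.236\ldots$

(ii) The least possible value of $\max(t_p,t_Q,t_R)$ lies between $2^{n/3}$ and $5\cdot2^{n/3}$ for large $n$, where $2^{1/3}=1.259\ldots$

(iii) For $\eta\in(0,1)$ and large $n$, there is a cascade of $O_\eta(1)$ general erosions and dilations for which the probability that a given point is covered at the output needs $(2-\eta)^n$ look-ups. The cascade may depend on the specification.

The exponents are unchanged if $2^{o(n)}$ extra entries are allowed. Some limit on redundancy is necessary in (i) and (ii), since one could store all three tables. The upper bounds assert that tables exist; we do not estimate the work of finding or filling them.

Algorithmic work on the Moebius matrix has concentrated on sparse factorizations [3,4]. Alman and Li [4] obtain two factors with $O(N^{1.2495})$ non-zero entries in all. Such results speed up the passage between tables, whereas our question concerns a single table of $N$ entries. Our model is that of static linear data structures [5,6]. The way we pass from support bounds to look-up bounds is adapted from Gál and Miltersen [7] and Friedman [8].

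The support bounds themselves appear to be new. They are counterparts of the Donoho–Stark inequality for the Fourier transform [9]. The Moebius uncertainty principles of Pollack [10], Goh [11] and Sahay [12] concern infinite posets, and say that two supports cannot both be finite. On $\Sigma(L)$, Frankl and Pach [13] showed that a non-zero $p$ has at least $2^{k+1}$ non-zero values if $R_p$ vanishes on all sets of size at most $k$. Our inequalities assume nothing about the location of the zeros.

Section 2 proves these inequalities and the lower bounds in (i) and (ii). Section 3 constructs the matching tables and treats cascades. Section 4 summarizes the results.

## 2. The three functionals cannot all be sparse

For a subspace $U\subseteq V$, let $s_p(U)$ be the number of sets $A$ such that $p(A)\ne0$ for some $p\in U$. Define $s_Q(U)$ and $s_R(U)$ in the same way from $Q_p(A)$ and $R_p(A)$.

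**Theorem 1.** *For every subspace $U\subseteq V$,*

$$s_p(U)\,s_Q(U)\,s_R(U)\ \ge\ 2^n(\dim U)^2 .$$

**Proof.** We use induction on $n$. The case $n=0$ is immediate. Fix $z\in L$, and associate with $p\in V$ three functions on the subsets of $L-\{z\}$:

$$p_0(S)=p(S),\qquad p_1(S)=p(S\cup\{z\}),\qquad p_2=p_0+p_1 .$$

Any two of them determine $p$. For $A\subseteq L-\{z\}$,

$$\begin{aligned}Q_p(A)&=Q_{p_2}(A),& Q_p(A\cup\{z\})&=Q_{p_0}(A),\\ R_p(A)&=R_{p_2}(A),& R_p(A\cup\{z\})&=R_{p_1}(A).\end{aligned}\tag{1}$$

Rename $s_R,s_Q,s_p$ as $s_0,s_1,s_2$. Put $U_j=\{p_j:p\in U\}$ and $s_{ij}=s_i(U_j)$. By (1), whenever $\{i,j,k\}=\{0,1,2\}$,

$$s_i(U)=s_{ij}+s_{ik}.$$

Fix $i$ for the moment, and let $K=\{p_j:p\in U,\ p_i=0\}$. If $p_i=0$ then $p_j=\pm p_k$. Hence

$$\dim U=\dim U_i+\dim K,\qquad K\subseteq U_j\cap U_k,\qquad U_i\subseteq U_j+U_k .$$

For functional number $i$, the support of $K$ therefore lies in the intersection of the supports of $U_j$ and $U_k$, and the support of $U_i$ lies in their union. Thus $s_i(U_i)+s_i(K)\le s_i(U)$. Also $s_j(K)\le s_{jk}$ and $s_k(K)\le s_{kj}$. The induction hypothesis for $U_i$ and $K$, followed by the Cauchy–Schwarz inequality, gives

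$$\begin{aligned}2^{n-1}(\dim U)^2&\le\Big(\sqrt{s_i(U_i)\,s_{ji}s_{ki}}+\sqrt{s_i(K)\,s_{jk}s_{kj}}\Big)^2\\&\le s_i(U)\,(s_{ji}s_{ki}+s_{jk}s_{kj})\\&=\tfrac12\,s_i(U)\,\big(s_j(U)s_k(U)+\Delta_i\big),\end{aligned}$$

where $\Delta_i=(s_{ji}-s_{jk})(s_{ki}-s_{kj})$. Finally,

$$\Delta_0\Delta_1\Delta_2=-(s_{01}-s_{02})^2(s_{10}-s_{12})^2(s_{20}-s_{21})^2\le0 .$$

So $\Delta_i\le0$ for some $i$, and this choice of $i$ completes the induction. □

A special case is the correlation inequality of Harris [14] and Kleitman [15] for the uniform measure.

**Corollary 1.** *If $\mathcal A\subseteq\Sigma(L)$ is closed under supersets and $\mathcal B\subseteq\Sigma(L)$ under subsets, then $|\mathcal A||\mathcal B|\ge2^n|\mathcal A\cap\mathcal B|$.*

**Proof.** Let $U$ consist of the functions supported in $\mathcal A\cap\mathcal B$, so that $s_p(U)=\dim U=|\mathcal A\cap\mathcal B|$. For $p\in U$, $Q_p(A)\neq0$ implies $L-A\in\mathcal A$, and $R_p(A)\ne0$ implies $A\in\mathcal B$. Apply Theorem 1. □

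All three factors are needed in Theorem 1. For example, if $p(S)=(-1)^{|S|}$, then $Q_p$ and $R_p$ both vanish except at $L$. An inequality for these two functionals alone does hold if large sets receive more weight. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi$, and let

$$w(\mathcal A)=\sum_{A\in\mathcal A}\varphi^{|A|}.$$

Note that $w(\Sigma(L))=\varphi^{2n}$.

**Theorem 2.** *For every non-zero $p\in V$, $\ w(\operatorname{supp}Q_p)\,w(\operatorname{supp}R_p)\ge\varphi^{2n}$.*

**Proof.** We again use induction from $n=0$. Let $a_j=w(\operatorname{supp}Q_{p_j})$ and $b_j=w(\operatorname{supp}R_{p_j})$, so that $a_jb_j\ge\varphi^{2n-2}$ whenever $p_j\neq0$. By (1), the product to be estimated is

$$(a_2+\varphi a_0)(b_2+\varphi b_1).$$

If $p_2=0$, then $p_0=-p_1\ne0$ and the product is $\varphi^2a_0b_0$. If $p_0=0$, then $p_1=p_2\neq0$ and the product is $(1+\varphi)a_2b_2$. Otherwise $p_0$ and $p_2$ are both non-zero. Since $b_0\le b_1+b_2$, the product is then at least $a_2b_2+\varphi a_0b_0$. In each case it is at least $\varphi^{2n}$. □

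### 2.1. Ramifications: lower bounds for every specification

For lower bounds it suffices to consider linear specifications. Replace $\theta$ by its differential at a point where that differential is injective. By the chain rule, a form that was a function of certain entries is a linear combination of the corresponding new entries.

So let $\theta$ be linear and injective. Call $\{i:\theta_i(v)\ne0\}$ the *footprint* of $v\in V$. A form vanishes on $v$ unless one of its look-ups lies in the footprint of $v$. For an index set $J$, the vectors with footprint inside $J$ form a subspace $U_J$, and counting equations gives

$$\dim U_J\ge|J|-r.\tag{2}$$

**Lemma 1.** *Let $Z\subseteq V$ be a subspace of codimension $c$. There is a list of at least $c/(r+1)$ vectors outside $Z$ such that every form read with $t$ look-ups is non-zero on at most $t$ of them.*

**Proof.** We choose vectors outside $Z$ with disjoint footprints of size at most $r+1$. Suppose fewer than $c/(r+1)$ have been chosen. Their footprints cover fewer than $c$ indices, so some $v\notin Z$ has a footprint avoiding them. Take such a $v$ with the smallest footprint.

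If this footprint had more than $r+1$ elements, (2) would give a non-zero $u$ whose footprint is a proper subset of it. By minimality, $u\in Z$. Subtracting a suitable multiple of $u$ from $v$ would then shrink the footprint while staying outside $Z$, a contradiction. So $v$ can be added to the list. □

**Theorem 3.** *Every specification of redundancy $r$ satisfies*

$$\sqrt{t_Qt_R}\ \ge\ \frac{(\sqrt5-1)^n}{r+1},\qquad\qquad t_p\,t_Q\,t_R\ \ge\ \frac{2^n}{7r+1}.$$

**Proof.** Take the vectors $v$ of Lemma 1 with $Z=\{0\}$. For each $A$, at most $t_Q$ of them have $Q_v(A)\ne0$. Hence $\sum_v w(\operatorname{supp}Q_v)\le\varphi^{2n}t_Q$, and likewise for $R$. By Cauchy–Schwarz and Theorem 2,

$$\varphi^{2n}\sqrt{t_Qt_R}\ \ge\ \sum_v\sqrt{w(\operatorname{supp}Q_v)\,w(\operatorname{supp}R_v)}\ \ge\ \frac{2^n\varphi^n}{r+1}.$$

Since $2/\varphi=\sqrt5-1$, this is the first inequality.

The second is trivial if $2r>N$. Otherwise put $j=\max(1,3r)\le N+r$, and let $J$ be a uniformly random set of $j$ indices. The look-ups for a given $p(A)$ meet $J$ with probability at most $jt_p/N$. Thus $\mathbb E\,s_p(U_J)\le jt_p$, and likewise for $Q$ and $R$. Theorem 1, (2) and Hölder's inequality give

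$$\big(N(j-r)^2\big)^{1/3}\le\mathbb E\Big[\big(s_p(U_J)s_Q(U_J)s_R(U_J)\big)^{1/3}\Big]\le j\,(t_pt_Qt_R)^{1/3}.$$

So $t_pt_Qt_R\ge N$ if $r=0$, and $t_pt_Qt_R\ge4N/(27r)$ if $r\ge1$. □

In particular, reading all three functionals with $n^{O(1)}$ look-ups requires $2^n/n^{O(1)}$ extra entries.

## 3. Optimal specifications for morphological processing

We next show that, for $r=0$, the first bound of Theorem 3 is asymptotically exact and the second is exact up to a constant factor.

Any basis $v_1,\dots,v_N$ of $V$ gives a specification through the expansion $p=\sum_i\theta_i(p)v_i$. A form $f$ is then read from the entries with $f(v_i)\ne0$. We call the number of these entries the *load* of $f$. The plan is to find a random basis with small expected loads, and then to remove the randomness.

### 3.1. Preliminaries

A *word* is an ordered partition $(I,O,F)$ of $L$ into three possibly empty parts. We identify it with the function

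$$v(S)=\begin{cases}(-1)^{|S\cap F|},&I\subseteq S\subseteq I\cup F,\\0,&\text{otherwise.}\end{cases}$$

This is a tensor product over $L$ of the *letters* $e_I=(0,1)$, $e_O=(1,0)$ and $e_F=e_O-e_I$. The three pairs of letters correspond to the Shannon and Davio expansions of switching theory [16]. The values of $v$, $Q_v$ and $R_v$ factor over the points of $L$. They lie in $\{0,\pm1\}$, and

$$\begin{aligned}v(A)\ne0&\iff I\subseteq A\ \text{ and }\ O\cap A=\emptyset,\\Q_v(A)\ne0&\iff F\subseteq A\ \text{ and }\ I\cap A=\emptyset,\\R_v(A)\ne0&\iff F\subseteq A\ \text{ and }\ O\cap A=\emptyset.\end{aligned}\tag{3}$$

For $0\le k\le n$, put $m_k=\lfloor(n-k)/2\rfloor$. Let $W_k$ be the set of words with $|F|=k$ and $|O|=m_k$. Such words have $|I|\in\{m_k,m_k+1\}$.

**Lemma 2.** *For each $h\in\{0,\dots,n\}$, there is a basis of $V$ inside $W_0\cup\dots\cup W_n$ which has at most $\binom nk$ words from $W_k$ for each $k<h$, and at most $\binom n{m_k}$ words from $W_k$ for each $k>h$.*

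**Proof.** The union spans $V$. To see this, choose for each $F\subseteq L$ a word $v_F\in W_{|F|}$ with third part $F$. By (3), the matrix $\big(R_{v_F}(A)\big)$ is triangular with non-zero diagonal.

Let $\ell=k\pm1$. The letter counts of $W_k$ arise from those of $W_\ell$ by replacing one letter $\alpha$ by a letter $\beta$. Let $\gamma$ be the third letter. Since $\beta=\pm\alpha\pm\gamma$,

$$\beta\otimes\gamma-\gamma\otimes\beta=\pm(\alpha\otimes\gamma-\gamma\otimes\alpha).$$

Thus exchanging a $\beta$ with a $\gamma$ in a word of $W_k$ does not change it modulo the span of $W_\ell$. Modulo that span, a word of $W_k$ is therefore determined by the positions of $\alpha$. If $\ell=k+1$, then $\alpha=e_F$, which occurs $k$ times. If $\ell=k-1$, then $\alpha$ is $e_I$ for even $n-k$ and $e_O$ for odd $n-k$. In both cases it occurs $m_k$ times.

Now take a maximal independent subset of $W_h$, and extend it greedily using $W_{h-1},\dots,W_0$ and then $W_{h+1},\dots,W_n$. □

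Let $B_h$ be the image of this basis under a uniformly random permutation of $L$. Each of its words is uniformly distributed in its class $W_k$.

Let $H_a(u,v)$ be the probability that a uniformly random $a$-subset of $L$ contains $u$ given points and avoids $v$ other given points:

$$H_a(u,v)=\binom{n-u-v}{a-u}\Big/\binom na .$$

Suppose $|A|=a$. By (3) and symmetry, a random word of $W_k$ contributes to the load of $p(A)$ with probability at most $H_a(m_k,m_k)$. For each of $Q_p(A)$ and $R_p(A)$, the probability is at most $H_a(k,m_k)$.

Put $x=a/n$. A set containing each point independently with probability $x$ has size $a$ with probability at least $1/(n+1)$, since $a$ is its most likely size. Therefore

$$H_a(u,v)\le(n+1)\,x^u(1-x)^v.\tag{4}$$

**Lemma 3.** *Let $\lfloor n/3\rfloor\le h\le0.45n$. Uniformly in $h$ and $A$, the words of $B_h$ outside $W_h$ contribute $O(1.234^n)$ to the expected loads of $Q_p(A)$ and $R_p(A)$. If $h=\lfloor n/3\rfloor$, they contribute $O(n^2(5/4)^n)$ to the expected load of $p(A)$.*

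**Proof.** Write $m=m_k$. Since $k+2m\in\{n-1,n\}$, we have $\binom nk\le n\binom{k+2m}k$ and $\binom nm\le n\binom{k+2m}m$. By Lemma 2 and (4), the first claim reduces to the following two estimates.

Let $k<h$, and put $y=\sqrt{1-x}$. Then $\frac34x+y\le\frac{13}{12}$, so the binomial theorem gives

$$\binom{k+2m}{k}x^k(1-x)^m\le\Big(\frac43\Big)^k\Big(\frac34x+y\Big)^{k+2m}\le\Big(\frac43\Big)^{0.45n}\Big(\frac{13}{12}\Big)^n\le1.2331^n .$$

Let $k>h$, so that $m<n/3<k$. Using $\binom{k+m}mx^k(1-x)^m\le1$, we get

$$\binom{k+2m}{m}x^k(1-x)^m\le\prod_{l=1}^m\frac{k+m+l}{k+l}\le\frac{\binom{3m}m}{\binom{2m}m}\le(2m+1)\Big(\frac{27}{16}\Big)^{n/3}.$$

Here $(27/16)^{1/3}<1.2$. Summation over $k$ proves the first claim.

For the second claim, (4) gives $H_a(m,m)\le(n+1)4^{-m}$. If $k>h$, use $\binom nm4^{-m}\le(5/4)^n$. If $k<h\le n/3$, use $\binom nk\le2^k(3/2)^n$ and $4^{-m}\le2^{k-n+1}$ to obtain

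$$\binom nk4^{-m}\le2\cdot4^k(3/4)^n\le2\,(27/16)^{n/3}.$$

Again sum over $k$. □

The last lemma is an instance of known rounding results for matroids [17,18]. We include the short argument, which follows Harvey and Olver [18].

**Lemma 4.** *Suppose that a random basis of words gives expected load at most $\lambda$ to each of at most $3N$ forms. Then some basis of words gives each of them load at most $(1+1/n)(\lambda+n\ln 3N)$.*

**Proof.** Let $\Pi$ be the convex hull of the indicator vectors of all bases consisting of words. As for any matroid base polytope, each edge of $\Pi$ is parallel to a difference of two coordinate vectors [19]. For $\xi\in\Pi$, put

$$\Phi(\xi)=\sum_f\ \prod_{v:\,f(v)\neq0}(1+\xi_v/n).$$

At the expected indicator vector of the random basis, $\Phi\le3Ne^{\lambda/n}$.

Along a difference of two coordinate vectors, each product is affine or a concave quadratic. So from the relative interior of a face of positive dimension, we can move parallel to one of its edges and reach a smaller face without increasing $\Phi$. Eventually we reach a vertex. There each load $t$ satisfies $(1+1/n)^t\le3Ne^{\lambda/n}$. The claim follows from $\ln(1+1/n)\ge1/(n+1)$. □

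### 3.2. Two optimal tables

**Theorem 4.** *There are linear specifications of redundancy zero with the following costs.*

(a) *One satisfies $\max(t_Q,t_R)\le(1+o(1))(\sqrt5-1)^n$.*

(b) *Another satisfies $\max(t_p,t_Q,t_R)\le5\cdot2^{n/3}$ for all large $n$.*

*In both, each value is a sum of that many entries or fewer, with signs $\pm1$.*

**Proof.** We use bases of words, so the statement about signs is automatic. By Lemma 4 it suffices to bound expected loads. Since $1.234<\sqrt5-1<5/4<2^{1/3}$, the contributions in Lemma 3 are negligible. It remains to consider the words of $B_h$ in $W_h$, of which there are at most $N$.

(a) We choose $h=n-2m$ at random, giving $m$ the weight $\binom{n-m}m$. The total weight is a Fibonacci number,

$$c_n=\sum_m\binom{n-m}{m}=(1+o(1))\frac{\varphi^{n+1}}{\sqrt5}.$$

The ratio of the weights of $m+1$ and $m$ is

$$\frac{(n-2m)(n-2m-1)}{(m+1)(n-m)}.$$

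It decreases with $m$, and tends to $(1-2u)^2/(u(1-u))$ when $m/n\to u\in(0,1/2)$. This limit crosses $1$ at $\mu=(1-1/\sqrt5)/2$. The weights therefore decay geometrically outside any fixed neighbourhood of $m/n=\mu$. So there is a window $|m/n-\mu|\le o(1)$ carrying all but $o(1)$ of the probability. Condition on this window. Then $h/n\to1/\sqrt5=0.447\ldots$, and Lemma 3 applies for large $n$.

We must show that, uniformly in $a$,

$$\mathbb E\,H_a(h,m)\le(1+o(1))\,\varphi^{-n}.\tag{5}$$

By compactness, it suffices to consider sequences along which $a/n$ tends to a limit $x_0\in[0,1]$.

The function $x^{1-2\mu}(1-x)^\mu$ has its unique maximum at $x=1/\varphi$, where it equals $1/\varphi$. If $x_0\ne1/\varphi$, then (4) gives $H_a(h,m)=o(\varphi^{-n})$ throughout the window, and (5) follows.

Suppose $x_0=1/\varphi$. We use the identity

$$\sum_m\binom{n-m}m\binom m{a-n+2m}=\sum_{j=0}^n(-1)^j\binom{n-j}a .\tag{6}$$

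It follows by comparing coefficients of $z^ny^a$ in

$$\frac1{1-zy-z^2(1+y)}=\frac1{(1+z)\big(1-z(1+y)\big)}.$$

Since $H_a(h,m)=\binom m{a-h}/\binom na$, extending the sum beyond the window and applying (6) gives

$$\mathbb E\,H_a(h,m)\le\frac{1+o(1)}{c_n}\sum_{j=0}^n(-1)^j\frac{\binom{n-j}a}{\binom na}.$$

The $j$th quotient is at most $(1-a/n)^j$ and tends to $\varphi^{-2j}$. By dominated convergence, the sum tends to $1/(1+\varphi^{-2})=\varphi/\sqrt5$. This proves (5). Multiplication by $N$ gives the expected load bound $(1+o(1))(2/\varphi)^n$.

(b) Take $h=\lfloor n/3\rfloor$. Since $m_h\ge h$, a random word of $W_h$ contributes to any given load with probability at most $H_a(h,h)$. This is zero unless $h\le a\le n-h$, in which case

$$H_a(h,h)=\prod_{j=0}^{h-1}\frac{(a-j)(n-a-j)}{(n-2j)(n-2j-1)}\le4^{-h}\prod_{j=0}^{h-1}\frac{n-2j}{n-2j-1}.$$

The square of the $j$th factor in the last product is at most $(n-2j)/(n-2j-2)$. That product is therefore at most $\sqrt{n/(n-2h)}\le\sqrt3$. The expected contribution of $W_h$ is at most

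$$\sqrt3\cdot2^{n-2h}\le\sqrt3\cdot2^{4/3}\cdot2^{n/3}<4.4\cdot2^{n/3}.\qquad\square$$

Theorems 3 and 4 prove statements (i) and (ii) of the Introduction.

### 3.3. Cascades of morphological operators

As in [1], a dilation of $\Sigma(L)$ is a map in which each output bit is the OR of a prescribed set of input bits. An erosion is defined in the same way with AND. An empty OR is $0$ and an empty AND is $1$.

The generating functional of a dilated set takes its values from $Q_p$, and the covering functional of an eroded set takes its values from $R_p$. Every value of $Q_p$ and $R_p$ arises in this way. So $(\sqrt5-1)^n$ is the asymptotic cost of providing these functionals for one operator whose type is not known in advance. As the number of operators grows, the best possible base tends to $2$.

**Theorem 5.** *For each $\eta\in(0,1)$ there is a $K$ such that the following holds for all large $n$. For every specification of redundancy $r$ and every $z\in L$, there is a composition $\psi$ of at most $K$ erosions and dilations for which the form*

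$$\Pr\big(z\in\psi(X)\big)=\sum_{S:\ z\in\psi(S)}p(S)$$

*needs at least $(2-\eta)^n/(r+1)$ look-ups.*

**Proof.** Fix an integer $b$, and choose $g=\lfloor n/(b+2)\rfloor$ disjoint blocks in $L$. Block $j$ consists of a set $L_j$ of $b$ input points, a scratch point and an accumulator point. Let $f_j:\Sigma(L_j)\to\{0,1\}$ be increasing functions.

First we construct $\psi$ such that $z\in\psi(S)$ exactly when $\prod_jf_j(S\cap L_j)=1$. One dilation clears the accumulators. Then, in all blocks in parallel, we go through the $2^b$ sets $T\subseteq L_j$. An erosion writes the AND of the bits in $T$ to the scratch point. A dilation then ORs the scratch bit into the accumulator if $f_j(T)=1$. All other bits are copied at each step. Since $f_j$ is increasing, accumulator $j$ ends with the value $f_j(S\cap L_j)$. A final erosion writes the AND of the accumulators to $z$. This takes $K=2^{b+1}+2$ operators.

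Now choose the $f_j$ independently at random. Pick a level $l$ uniformly from $\{0,\dots,b\}$. Let $f_j(T)$ be $0$ for $|T|<l$ and $1$ for $|T|>l$, and assign independent fair bits to the sets with $|T|=l$. For any non-zero function $u$ on $\Sigma(L_j)$,

$$\Pr\Big(\sum_Tu(T)f_j(T)\ne0\Big)\ge\frac1{2b+2}.\tag{7}$$

Indeed, fix $T_0$ with $u(T_0)\neq0$. Given $l=|T_0|$ and all the other bits, at most one value of $f_j(T_0)$ makes the sum vanish.

Let $Z$ consist of those $p$ whose marginal on $L_1\cup\dots\cup L_g$ is zero. It has codimension $2^{bg}$. If $v\notin Z$, its marginal is a non-zero function of $(S\cap L_1,\dots,S\cap L_g)$. Sum out these arguments one at a time against $f_1,\dots,f_g$, applying (7) to a non-zero section at each step. This shows that

$$\sum_Sv(S)\prod_jf_j(S\cap L_j)\ne0$$

with probability at least $(2b+2)^{-g}$.

Linearize the specification and take the vectors of Lemma 1 for this $Z$. By averaging, some choice of the $f_j$ gives a form that is non-zero on at least

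$$\frac1{r+1}\Big(\frac{2^b}{2b+2}\Big)^{g}$$

of them. That form needs at least this many look-ups. Since $(2^b/(2b+2))^{1/(b+2)}\to2$ as $b\to\infty$, it suffices to take $b$ large in terms of $\eta$. □

The table $p$ gives the probability of any event with $2^n$ look-ups, so the limiting base $2$ is exact.

The operators in the proof are not translation-invariant. However, each $f_j$ is an AND of at most $2^b$ ORs. On a discrete torus, the same event is therefore produced by an intersection of $O_\eta(n)$ translation-invariant dilations, and the bound holds for these filters too.

## 4. Conclusions

Among smooth specifications without redundancy, the worst-case cost of $2^n$ look-ups identified in [1] can be lowered to $(1+o(1))(\sqrt5-1)^n$ for the generating and covering functionals together. It can be lowered to $\Theta(2^{n/3})$ when likelihoods are also needed. Neither cost can be lowered further. For cascades of general erosions and dilations, the best base tends to $2$ as the length of the cascade grows. With $2^{o(n)}$ extra entries, all three exponents stay the same.

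Two questions remain open here. One is the exact constant for three functionals. The other is the true trade-off between look-ups and redundancy when the redundancy is exponentially large. In that range we have lower bounds but no matching construction.

## References

[1] N.D. Sidiropoulos, On the tractability of estimating the germ process of certain germ–grain random set models and related problems, Pattern Recognition 32 (1999) 1667–1674.

[2] H.M. Thoma, Belief function computations, in: I.R. Goodman et al. (Eds.), Conditional Logic in Expert Systems, North-Holland, Amsterdam, 1991, pp. 269–308.

[3] S. Jukna, I. Sergeev, Complexity of linear Boolean operators, Found. Trends Theor. Comput. Sci. 9 (2013) 1–123.

[4] J. Alman, B. Li, Kronecker powers, orthogonal vectors, and the asymptotic spectrum, arXiv:2509.14489, 2025.

[5] Z. Dvir, A. Golovnev, O. Weinstein, Static data structure lower bounds imply rigidity, in: Proc. STOC, 2019; arXiv:1811.02725.

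[6] R. Paturi, P. Pudlák, Circuit lower bounds and linear codes, J. Math. Sci. 134 (2006) 2425–2434.

[7] A. Gál, P.B. Miltersen, The cell probe complexity of succinct data structures, Theoret. Comput. Sci. 379 (2007) 405–417.

[8] J. Friedman, A note on matrix rigidity, Combinatorica 13 (1993) 235–239.

[9] D.L. Donoho, P.B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906–931.

[10] P. Pollack, The Möbius transform and the infinitude of primes, Elem. Math. 66 (2011) 118–120.

[11] M.K. Goh, An uncertainty principle for Möbius inversion on posets, arXiv:2302.02466, 2023.

[12] A. Sahay, A note on the Möbius uncertainty principle for posets, arXiv:2603.01018, 2026.

[13] P. Frankl, J. Pach, On the number of sets in a null $t$-design, European J. Combin. 4 (1983) 21–23.

[14] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

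[15] D.J. Kleitman, Families of non-disjoint subsets, J. Combin. Theory 1 (1966) 153–155.

[16] M. Davio, J.-P. Deschamps, A. Thayse, Discrete and Switching Functions, McGraw-Hill, New York, 1978.

[17] C. Chekuri, J. Vondrák, R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in: Proc. FOCS, 2010.

[18] N.J.A. Harvey, N. Olver, Pipage rounding, pessimistic estimators and matrix concentration, in: Proc. SODA, 2014.

[19] I.M. Gelfand, R.M. Goresky, R.D. MacPherson, V.V. Serganova, Combinatorial geometries, convex polyhedra, and Schubert cells, Adv. Math. 63 (1987) 301–316.
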